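# Costless Speed Caps and Hybrid Pricing: Three Identical Users Upset the Cournot Duopoly Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile collaborative Internet access, users pool their downlinks, and tethering prices let mobile network operators (MNOs) charge each user a different price. The resulting price game may lack a pure equilibrium, and has been approximated by a quantity game in which MNOs control output through speed caps. We ask whether MNOs that first set caps and then set prices actually reach the quantity equilibrium. Consider two MNOs with equal constant costs and costless caps, and identical users with concave demand and no Wi-Fi energy cost. Under free tethering the answer is yes, by the Kreps–Scheinkman theorem. We show that under hybrid pricing the answer is yes if and only if there are at most two users. With three or more, an MNO that lifts its cap earns strictly more than its quantity-game profit in every mixed pricing equilibrium. The failure persists under small cap costs and, outside a knife-edge case, under unequal MNO costs and heterogeneous users with concave revenue. It also holds for symmetric equilibria of $N$ equal-cost MNOs serving more than $N$ identical users.

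## I. Introduction

### A. Background and Motivation

Mobile collaborative Internet access (MCA) allows neighboring users to download data for one another. Zhang, Gao, Huang, and Honig [1] introduced *hybrid pricing* for this service: an MNO charges an access price, plus a tethering price that may depend on the receiving user. The users then route their traffic to maximize their total payoff.

Their Price Competition Game (PCG) need not have a pure equilibrium. They therefore turn to a Cournot model, the Quantity Competition Game (QCG), and use its equilibrium (QCE) as an approximation. They show that a pure equilibrium with several active MNOs is a QCE [1, Theorem 4]. They also suggest that an MNO can realize its quantity by imposing a speed cap [1, Section VI-A].

An MNO that has chosen a cap still has to choose prices. If tethering is free, each MNO charges a single price, and the users' cooperation is exactly the efficient rationing rule of Kreps and Scheinkman [2]. Their theorem says that, for an equal-cost duopoly with concave demand, caps followed by prices yield the Cournot outcome. One might expect tethering prices to make no difference when users are identical, since there is nothing on which to discriminate. We show that they do.

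### B. An Illustrative Example

**Example 1.** Two MNOs have the same cost, and prices are measured above that cost. Each of three users has demand $3-p$. At the QCE, each MNO sells 3 units at price 1.

Suppose MNO 1 lifts its cap while MNO 2 keeps a cap of 3.

- **Free tethering.** In the classical mixed equilibrium [2], MNO 1 still earns 3, so lifting the cap gains nothing. Its price $s$ satisfies $\Pr(s\ge t)=p_0/t$ on $[p_0,1]$, where $p_0=(3-\sqrt5)/2$. MNO 2 earns $3p_0$.
- **Hybrid pricing.** Let MNO 2 charge $0.4$ to user 1 and $0.7$ to the others. If $0.4<s<0.7$, it sells $2.6$ units to user 1. If $s>0.7$, its cap binds with shadow price $s-0.7$. User 1 then takes only $2.6-(s-0.7)$ units, and the rest is sold at the higher price. MNO 2's expected profit is
$$2.6p_0+0.4p_0+0.3\,\mathbb E(s-0.7)^+=3p_0+0.3p_0\ln(10/7).$$
This is a gain of about $3.6\%$. Against these prices, MNO 1 can charge everyone 1 and earn $3.3$ instead of $3$.

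The example shows that the classical equilibrium breaks down, and that MNO 2's deviation helps MNO 1. It does not show that MNO 1 gains *in equilibrium*, since both MNOs may randomize over arbitrary price vectors. This leads to two questions:

1. Does an MNO that lifts its cap gain in every pricing equilibrium?
2. When do speed caps followed by hybrid pricing implement the QCE?

### C. Contributions

We add a cap-setting stage to the PCG. We assume zero Wi-Fi energy costs, concave revenue from each user, and one constant unit cost and one freely chosen cap per MNO. Our contributions are as follows.

- *Gain from Lifting a Cap.* We give conditions under which an uncapped MNO earns strictly more than its Cournot best-response profit in every mixed equilibrium where its rivals use a common strategy (Theorem 1). With a single rival, this covers all equilibria.
- *Failure of Implementation.* With two MNOs, at least three users, and sufficiently cheap caps, no subgame perfect equilibrium (SPE) with deterministic caps is close to a given interior QCE. We exclude only the case where the QCE price is exactly some user's monopoly price. For more MNOs, we prove this for symmetric SPEs, equal costs, and small enough users (Theorem 2).
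- *An Exact Threshold.* For two equal-cost MNOs, costless caps, and identical users with concave demand, the QCE is an SPE outcome if and only if there are at most two users (Theorem 3 and Corollary 1).

Section II discusses related work, and Section III sets up the model. Sections IV and V study the pricing stage and the cap-setting stage. Section VI concludes. Proofs are in the Appendix.

## II. Related Works

### A. Capacity Precommitment

Levitan and Shubik [3], Kreps and Scheinkman [2], and Osborne and Pitchik [4] solve capacity-constrained duopolies with one price per firm. Boccard and Wauthy [5] extend the Cournot result to oligopoly.

That result can fail under unequal costs [6] or other rationing rules. Closest to our work, Davidson and Deneckere [7] show that when rationing leaves the expensive firm more demand than the efficient rule does, firms expand cheap capacity beyond the Cournot level. Lepore [8] shows that sufficiently costly capacity restores the Cournot outcome. Our expanding MNO also profits from extra residual demand. Here, however, the users always allocate traffic optimally at the posted prices. The extra demand is created by the rival's own pricing, and the main task is to prove that no equilibrium avoids it.

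### B. Price Discrimination with Limited Capacity

Burguet and Sákovics [9] study personalized offers that consumers accept independently. They obtain a uniform competitive price and a long-run outcome more competitive than Cournot. Their model has no rationing, so the shadow price that drives Example 1 is absent. Dana and Williams [10] let firms sell one capacity over several periods, and find that competition works against price discrimination. Hamilton and Thisse [11] and Hunold and Muthers [12] study discrimination among customers at different locations.

To our knowledge, it has not been shown before that user-specific prices alone overturn the theorem of [2], with identical buyers, equal costs, and efficient rationing.

## III. System Model

### A. Mobile Network Operators

There are $N\ge2$ MNOs and $I$ users in one mesh network. As in the competitive model of [1], Wi-Fi links have no energy cost. MNO $n$ has a constant delivered cost $c_n>0$ and a cap $k_n\ge0$ on its total traffic.

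MNO $n$ posts a *list* $\mathbf p_n=(p_{in})_i\in[0,B]^I$ of delivered prices. Each entry is the sum of the access price, the tethering price for user $i$, and the cellular energy cost. The ceiling $B$ is any constant above the costs and the QCE price under study. A list is *uniform* if its entries are equal, which means that tethering is free.

### B. Mobile Users

**Assumption 1.** Each utility $U_i$ is continuous on $[0,\infty)$ and three times continuously differentiable on $(0,\infty)$. It satisfies $U_i''<0$, $U_i'(0+)>\max_n c_n$, and $\lim_{y\to\infty}U_i'(y)\le0$. The revenue $yU_i'(y)$ is concave.

The last condition is [1, Assumption 2]. Let $d_i(p)$ be user $i$'s demand, and let $D=\sum_i d_i$.

Let $x_{in}\ge0$ be the traffic that user $i$ receives through MNO $n$, and let $y_i=\sum_n x_{in}$. The users solve
$$\max_{\mathbf x\ge0}\ \sum_iU_i(y_i)-\sum_{i,n}p_{in}x_{in}\quad\text{s.t.}\quad\sum_ix_{in}\le k_n\ \ \forall n.\tag{1}$$
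By the KKT conditions, a feasible $\mathbf x$ is optimal if and only if there are shadow prices $\lambda_n\ge0$ such that:

- MNO $n$ sells its whole cap whenever $\lambda_n>0$;
- each user buys only from MNOs with the lowest *effective price* $p_{in}+\lambda_n$, and consumes her demand at that price.

Let $X(\mathbf p,\mathbf k)$ be the set of solutions. Following [1, Assumption 1], the users select a solution of least total delivered cost. Remaining ties follow any Borel rule. MNO $n$ earns $v_n=\sum_i(p_{in}-c_n)x_{in}$.

### C. Three-Stage Game

**Game 1 (Cap-and-Price Game).**

- *Stage I:* The MNOs simultaneously choose caps $k_n\ge0$, at a cost of $b\ge0$ per unit.
- *Stage II:* They observe the caps and play the PCG, choosing their lists independently and possibly at random.
- *Stage III:* The users solve (1).

We write $V_n=\mathbb E v_n$, so MNO $n$'s net profit is $V_n-bk_n$. The case $b=0$ describes speed caps on ample physical capacity. Throughout, SPEs have deterministic caps.

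In the QCG, MNO $n$ chooses $q_n\ge0$ and earns $q_n(\pi(\sum_\ell q_\ell)-c_n-b)$. Here $\pi=D^{-1}$, extended by zero beyond the range of $D$. A QCE is *interior* if all outputs are positive, in which case its price exceeds every $c_n$.

## IV. Price Competition with an Uncapped MNO

### A. Equilibrium Properties

Let $\bar v_n(\mathbf p)$ be the maximum of $v_n$ over $X(\mathbf p,\mathbf k)$. The first lemma lets us break ties in a deviator's favor. Its proof adapts ideas of Simon and Zame [13] and Jackson and Swinkels [14].

**Lemma 1.**

1. *A mixed profile is an equilibrium of the PCG if and only if $V_n\ge\mathbb E\,\bar v_n(\mathbf r,\mathbf p_{-n})$ for every MNO $n$ and list $\mathbf r$. In equilibrium $v_n=\bar v_n$ almost surely. Equilibria and their profits do not depend on the rule for remaining ties.*
2. *An equilibrium exists for every cap vector.*
3. *If $\mathbf k^m\to\mathbf k$, any sequence of equilibria at $\mathbf k^m$ has a subsequence that converges weakly to an equilibrium at $\mathbf k$, with convergence of profits.*

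For the rest of this section, write $c=c_1$ and $K=\sum_{n\ge2}k_n$. We call MNO 1 *uncapped* if $k_1>D(c)$. Define $R_i(p)=(p-c)d_i(p)$. A *monopoly price* of user $i$ is a maximizer of $R_i$ on $[c,\infty)$. Let $m_i$ be the smallest one, with $m_i=\infty$ if there is none.

**Lemma 2.** *$R_i$ satisfies $R_i'>0$ and $R_i''<0$ on $[c,m_i)$, and is non-increasing afterwards. If MNO 1 is uncapped, then against any rival lists, a list $\mathbf r\in[c,B]^I$ earns at least*
$$\sum_iR_i(r_i)-\big(\max_ir_i-c\big)K.\tag{2}$$

### B. The Gain from Lifting a Cap

MNO 1's best-response profit in the QCG with $b=0$ is
$$V^Q=\max_{p\ge c}\,(p-c)(D(p)-K).\tag{3}$$
Suppose $V^Q>0$ is attained at $p^\star<B$. By (2), an uncapped MNO 1 can secure $V^Q$. In the model of [2] it earns exactly $V^Q$, which is why expansion does not pay there.

**Theorem 1 (Strict Gain).** *Let MNO 1 be uncapped. Let MNOs $2,\dots,N$ have a common cost $c'\le c$ and a common cap $\kappa>0$. Suppose that:*

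- *(C1) $p^\star<m_i$ for every user $i$;*
- *(C2) every user $i$ has $d_i(p^\star)\le\kappa$ or $D(p^\star)-d_i(p^\star)<\kappa$;*
- *(C3) some user $j$ has $d_j(p^\star)<\kappa$.*

*Then $V_1>V^Q$ in every equilibrium in which MNOs $2,\dots,N$ use the same mixed strategy.*

To prove this, we call such an equilibrium *tight* if $V_1=V^Q$, and show that none exists. The next three propositions assume the hypotheses of Theorem 1.

**Proposition 1.** *In a tight equilibrium, the rivals' lists are almost surely uniform.*

Intuitively, if the rivals sometimes charged one user a premium, MNO 1 could raise that user's price slightly without losing her.

**Proposition 2.** *In a tight equilibrium, the rivals' prices are almost surely below $p^\star$. Almost surely, MNO 1's lowest price $s$ lies in $(c,p^\star]$, and its list is uniform whenever $s<p^\star$.*

A tight equilibrium therefore resembles the classical one, and is exposed to the deviation in Example 1.

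**Proposition 3.** *In a tight equilibrium, MNO 2 has a list with two price levels that earns more than $V_2$.*

This contradicts equilibrium. Since $V_1\ge V^Q$, Theorem 1 follows.

## V. Speed Caps and Quantity Competition

### A. Failure of Implementation

Fix an interior QCE $\mathbf q^\star$ for $b=0$, with price $p^\star$. Label the MNOs so that $c_1$ is the highest cost.

An SPE is *$\eta$-close* to $\mathbf q^\star$ if each cap is within $\eta$ of $q_n^\star$ and each net profit is within $\eta$ of $(p^\star-c_n)q_n^\star$. With equal costs, an SPE is *symmetric* if all MNOs choose the same cap and, in every subgame, MNOs with equal caps use the same strategy.

**Theorem 2 (Non-Implementation).** *Suppose $p^\star$ is not a monopoly price of any user at cost $c_1$. In each case below, there is $\eta>0$ such that the conclusion holds for all $b\in[0,\eta]$.*

1. *Let $N=2$. Suppose $I\ge3$, or suppose $I=2$ and either $c_1\ne c_2$ or $d_1(p^\star)\ne d_2(p^\star)$. Then no SPE is $\eta$-close to $\mathbf q^\star$.*
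2. *Let $N\ge3$ with equal costs. Suppose $I>N$ and $d_i(p^\star)\le D(p^\star)/N$ for all $i$. Then no symmetric SPE is $\eta$-close to $\mathbf q^\star$.*

For identical users, the condition on monopoly prices always holds, because the first-order condition for (3) gives $R_i'(p^\star)=K/I>0$. The demand bound in case 2 then follows from $I>N$.

### B. The Exact Threshold

The next result shows that the exception for two equal users is necessary.

**Theorem 3 (Implementation).** *Consider two MNOs with equal costs, and at most two users with a common utility $U$. Suppose $U'$ is concave and $B\ge U'(0)$. For every $b\ge0$, an interior QCE is an SPE outcome of Game 1.*

Theorems 2 and 3 give the threshold.

**Corollary 1.** *Consider two MNOs with equal costs and $b=0$. Let the users be identical, with $U'$ concave and $B\ge U'(0)$. The QCE is an SPE outcome of Game 1 if and only if $I\le2$.*

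Under free tethering, the same market implements the QCE for every $I$ [2]. Thus, with three or more users, whether caps implement the QCE depends on whether tethering fees are allowed. This is so even though the QCE itself involves no such fees.

### C. Scope of the Results

*Caps on individual downlinks.* In [1], each subscriber's downlink can be capped separately. The contrast between two and three identical users holds in that version too, provided each MNO has a subscriber. With two users, each MNO has one downlink. With three, one MNO has a single downlink. The other can uncap one of its two downlinks and close the second, and Theorem 1 applies.

*Costly caps.* Theorem 2 needs $b$ to be small, in line with [8]. In Example 1, the QCE is an SPE outcome whenever $12/7\le b<3$ (Appendix H).

## VI. Conclusion

We studied whether speed caps justify modeling hybrid price competition as quantity competition. For an equal-cost duopoly with costless caps and identical users with concave demand, they do so exactly when there are at most two users. With more users, a capped MNO benefits from charging identical users differently, and its rival then benefits from lifting its own cap.

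Our argument rules out the QCE without computing what replaces it, and it gives no explicit value of $\eta$. Both are natural next steps. Asymmetric equilibria with three or more MNOs also remain open, as does the case where every MNO caps several downlinks separately.

## Appendix

### A. Proof of Lemma 1

Let $\underline v_n$ be the minimum of $v_n$ over $X$. By the maximum theorem, $X$ has a closed graph in $(\mathbf p,\mathbf k)$ and is locally bounded. Hence $\underline v_n$ is lower semicontinuous and $\bar v_n$ is upper semicontinuous.

*1) Ties.* For a list $\mathbf r$ of MNO $n$ and $\varepsilon\in(0,1)$, put $\mathbf r^\varepsilon=(1-\varepsilon)\mathbf r+\varepsilon c_n\mathbf 1$. Let $J$ and $f$ be the users' objective and MNO $n$'s profit under $\mathbf r$. Under $\mathbf r^\varepsilon$ they become $J+\varepsilon f$ and $(1-\varepsilon)f$. If $\mathbf x$ maximizes $J$ and $\mathbf x'$ maximizes $J+\varepsilon f$, then $f(\mathbf x')\ge f(\mathbf x)$. Therefore
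$$\underline v_n(\mathbf r^\varepsilon,\mathbf p_{-n})\ge(1-\varepsilon)\,\bar v_n(\mathbf r,\mathbf p_{-n}).\tag{4}$$
Letting $\varepsilon\to0$ shows that the stated inequality is necessary, and it is clearly sufficient. Integrating it over MNO $n$'s own strategy gives $v_n=\bar v_n$ almost surely.

The totals $y_i$ are constant on $X$ by strict concavity, so the users' total payment is constant too. A least-cost solution thus maximizes $\sum_nv_n$. It follows that if some solution attains every $\bar v_n$, then every least-cost solution does. This proves independence of the rule.

*2) Limits.* Take a subsequence along which the joint law of $(\mathbf p,\mathbf x)$ converges weakly. In the limit, the lists are independent and $\mathbf x\in X(\mathbf p,\mathbf k)$ almost surely. The profits converge to $V_n=\mathbb Ev_n$, since $v_n$ is continuous in $(\mathbf p,\mathbf x)$.

Each equilibrium in the sequence deters $\mathbf r^\varepsilon$. Lower semicontinuity and (4) give $V_n\ge\mathbb E\,\bar v_n(\mathbf r,\mathbf p_{-n})$ for all $\mathbf r$. As above, $\mathbf x$ then attains every $\bar v_n$ almost surely, and so does the users' rule. The limit is therefore an equilibrium with profits $V_n$.

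*3) Existence.* Restrict the lists to finite grids with mesh tending to zero, and take Nash equilibria of the finite games. Repeat step 2, using grid points that converge to $\mathbf r^\varepsilon$. ∎

### B. Proof of Lemma 2

Let $M_i(y)=(yU_i'(y))'$, which is non-increasing. Where $d_i>0$, we have $d_i'<0$ and
$$R_i'(p)=d_i'(p)\,[M_i(d_i(p))-c].$$
The bracket is non-decreasing in $p$, and $R_i'(c)=d_i(c)>0$. So $R_i'>0$ on $[c,m_i)$, and $R_i$ is non-increasing afterwards.

Concavity of $yU_i'(y)$ is equivalent to $d_id_i''\le2(d_i')^2$. On $[c,m_i)$ we have $(p-c)|d_i'|<d_i$. Hence
$$R_i''=2d_i'+(p-c)d_i''\le-2|d_i'|+2(p-c)(d_i')^2/d_i<0.$$

For (2), note that $x_{i1}\le d_i(r_i)\le d_i(c)$. So MNO 1's cap is slack and $\lambda_1=0$. Thus $y_i\ge d_i(r_i)$, which gives $x_{i1}\ge d_i(r_i)-\sum_{n\ge2}x_{in}$. Multiply by $r_i-c$ and sum over $i$. ∎

### C. Proof of Proposition 1

For $n\ge2$, let $t_n=\min_ip_{in}$ and $S_n=\{i:p_{in}=t_n\}$.

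*1) The uniform list $p^\star$.* This list earns at least $V^Q$ against all rival lists. By tightness and Lemma 1, it almost surely sells exactly $D(p^\star)-K$ in every solution of (1). Fix such rival lists and a solution.

Since $y_i\ge d_i(p^\star)$ and total traffic is at most $D(p^\star)$, every rival sells $\kappa$ and $y_i=d_i(p^\star)$. These demands are positive by (C1), so every user's lowest effective price is $p^\star$. Hence $\lambda_n=p^\star-t_n$, and rival $n$ sells only to $S_n$. In particular,
$$\sum_{i\in S_n}d_i(p^\star)\ge\kappa.$$
Every user with $D(p^\star)-d_i(p^\star)<\kappa$ therefore belongs to every $S_n$.

*2) Raising one price.* By (C2), it remains to consider a user $i$ with $d_i(p^\star)\le\kappa$. Let MNO 1 raise her price alone to $p^\star+\varepsilon$. Put
$$\gamma=\min_{n\ge2}(p_{in}-t_n),\qquad\Delta=R_i(p^\star+\varepsilon)-R_i(p^\star).$$
We bound $\bar v_1$ in three cases.

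- If $\gamma=0$, then $i\in S_n$ for some $n$. We have $x_{i1}\le\kappa-x_{in}=\sum_{l\ne i}x_{ln}$. Move $x_{i1}$ units of rival $n$'s traffic from other users to user $i$, and let MNO 1 serve those users instead. User $i$ now buys nothing from MNO 1. The KKT conditions hold at the new list with the same shadow prices, so $\bar v_1\ge V^Q$.
- If $\gamma\ge\varepsilon$, user $i$ buys only from MNO 1. Changing $x_{i1}$ to $d_i(p^\star+\varepsilon)$ preserves the KKT conditions, so $\bar v_1\ge V^Q+\Delta$.
- If $0<\gamma<\varepsilon$, then (2) gives $\bar v_1\ge V^Q+\Delta-\varepsilon K$.

Tightness and Lemma 1 imply
$$\Delta\Pr(\gamma>0)\le\varepsilon K\Pr(0<\gamma<\varepsilon).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $R_i'(p^\star)>0$, we obtain $\Pr(\gamma>0)=0$. The rivals' lists are independent and identically distributed, so $\Pr(\gamma>0)=\Pr(i\notin S_2)^{N-1}$. Thus $i\in S_n$ almost surely for every $n$. ∎

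### D. Proof of Proposition 2

By Proposition 1, each rival posts a uniform price $t_n$. Let
$$g(p)=\Pr(t_2\ge p),\qquad Z(p)=\#\{n\ge2:t_n\ge p\}.$$
Then $Z(p)$ is binomial with parameters $N-1$ and $g(p)$. Define
$$H(p)=\sum_iR_i(\min\{p,m_i\})-(p-c)K,\qquad A(p)=V^Q-H(p).$$
By Lemma 2, $H$ is concave on $[c,\infty)$. Below $\min_im_i$, it is strictly concave and equals the objective in (3). By (C1), $A$ is therefore strictly decreasing on $[c,p^\star]$, zero at $p^\star$, and positive elsewhere.

*1) Uniform lists.* We use the following fact, valid for arbitrary lists. If MNO 1's lowest price is $s\in(c,p^\star]$, then
$$\max_ip_{in}+\lambda_n\ge s\quad\text{for all }n\ge2.\tag{5}$$
Otherwise nobody would buy from MNO 1, while total demand would be at least $D(s)>K$.

Let MNO 1 post a uniform price $p\in(c,p^\star]$. By (5), total traffic is $D(p)$. Rivals priced below $p$ sell out, and those priced above $p$ sell nothing. MNO 1 attains $\bar v_1$ exactly when the rivals priced at $p$ also sell nothing. Hence
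$$\mathbb E\,\bar v_1=H(p)+(p-c)Kg(p),\tag{6}$$
and tightness gives
$$(p-c)Kg(p)\le A(p)\quad\text{on }(c,p^\star].\tag{7}$$
In particular, $g(p^\star)=0$.

*2) Sales under an arbitrary list.* Fix a list $\mathbf r$. Let $\rho_1<\dots<\rho_L$ be its distinct entries above $c$. The other entries earn at most zero. Define
$$a_l=K-\sum_{i:\,r_i\ge\rho_l}d_i(\rho_l),\qquad w_l=\sum_{i:\,r_i=\rho_l}d_i(\rho_l),\qquad J_l=[a_l,a_l+w_l).$$
Demands are non-increasing, so $a_l+w_l\le a_{l+1}$. Also $a_l+w_l\le K$.

Suppose MNO 1 sells at price $\rho_l$. Then every rival's effective price is at least $\rho_l+\lambda_1$. Consequently, rivals with $t_n<\rho_l$ sell out, and they sell only to users with $r_i\ge\rho_l$. Each such user consumes at most $d_i(\rho_l)$. So MNO 1's sales at $\rho_l$ are at most
$$\min\{w_l,(\kappa Z(\rho_l)-a_l)^+\}=\big|J_l\cap(-\infty,\kappa Z(\rho_l))\big|,$$
where $|\cdot|$ denotes length. Splitting each interval at zero, the expected profit of $\mathbf r$ is at most $E_-+E_+$, where
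$$E_-=\sum_l(\rho_l-c)\,|J_l\cap(-\infty,0)|,$$
$$E_+=\sum_l(\rho_l-c)\int_{J_l\cap[0,K)}\Pr(\kappa Z(\rho_l)>z)\,dz.$$

*3) Bounding $E_-$.* Let $\hat\rho$ be the largest $\rho_l$ with $a_l<0$. If there is none, put $\hat\rho=c$, so that $E_-=0=H(\hat\rho)$. Otherwise,
$$E_-\le\sum_{i:\,c<r_i<\hat\rho}R_i(r_i)+\sum_{i:\,r_i\ge\hat\rho}R_i(\hat\rho)-(\hat\rho-c)K\le H(\hat\rho).\tag{8}$$
When $c<\hat\rho\le p^\star$, the last inequality is strict if some $r_i<\hat\rho$.

*4) Bounding $E_+$.* Only levels with $g(\rho_l)>0$ contribute. They form an initial segment of the levels and lie below $p^\star$. For these levels, put
$$\nu_l=\frac1{Kg(\rho_l)}\int_{J_l\cap[0,K)}\Pr(\kappa Z(\rho_l)>z)\,dz.$$
We claim that $\sum_l\nu_l\le1$. Let $Z_\theta$ be binomial with parameters $N-1$ and $\theta\in(0,1]$, and define
$$T(\theta,a)=\frac{\mathbb E(\kappa Z_\theta-a^+)^+}{K\theta}\in[0,1].$$
As a function of $\theta$, the numerator is the Bernstein polynomial of a convex function. It is therefore convex, and it vanishes at $\theta=0$. So $T$ is non-decreasing in $\theta$, and it is clearly non-increasing in $a$. Now
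$$\nu_l=T(g(\rho_l),a_l)-T(g(\rho_l),a_l+w_l).$$
The subtracted term is at least $T(g(\rho_{l+1}),a_{l+1})$, or at least zero for the last level of the segment. The sum telescopes, proving the claim.

Levels below $\hat\rho$ have $\nu_l=0$. By (7) and the monotonicity of $A$,
$$E_+\le\sum_lA(\rho_l)\nu_l\le A(\hat\rho).\tag{9}$$

*5) Equality.* By (8) and (9), $\mathbf r$ earns at most $H(\hat\rho)+A(\hat\rho)=V^Q$. Almost every list that MNO 1 uses must attain this bound.

- If $\hat\rho>p^\star$, then $E_+=0$ and $E_-<V^Q$, so the bound is not attained.
- If $\hat\rho=p^\star$, equality in (8) forces $\min_ir_i=p^\star$.
- If $\hat\rho<p^\star$, equality in (9) requires a level $\rho_l=\hat\rho>c$ with $\nu_l=1$. The integrand defining $\nu_l$ is positive on $[0,K)$, and its integral over that interval is $Kg(\rho_l)$. So $a_l+w_l=K$. All demands at $\hat\rho$ are positive, so no entry exceeds $\hat\rho$. Equality in (8) shows that no entry is below $\hat\rho$. Hence the list is uniform. ∎

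### E. Proof of Proposition 3

Let $\Phi(t)=\Pr(s\ge t)$, which is left-continuous.

*1) MNO 2's uniform prices.* By (5), a uniform price below $s$ sells MNO 2's whole cap. Taking limits from the left,
$$V_2\ge(t-c')\kappa\Phi(t)\quad\text{for }t\in(c',p^\star].\tag{10}$$
Since $s>c\ge c'$ almost surely, $V_2>0$.

If $s<t<p^\star$, MNO 1's list is uniform and its cap is slack. The uniform price $t$ then sells nothing. So a uniform price $t<p^\star$ earns at most $(t-c')^+\kappa\Phi(t)$. It follows that $t_2$ almost surely lies in
$$\mathcal T=\{t\in(c',p^\star):(t-c')\kappa\Phi(t)=V_2\}.$$

*2) The set $\mathcal T$ accumulates at $p^\star$.* Let $\tau$ be the essential supremum of $t_2$, and suppose $\tau<p^\star$. Left-continuity gives $V_2=(\tau-c')\kappa\Phi(\tau)$. Comparing with (10) at $p^\star$ gives $\Phi(\tau)>\Phi(p^\star)$.

By (6), MNO 1's uniform prices in $(\tau,p^\star)$ earn less than $V^Q$. Hence $\Pr(\tau<s<p^\star)=0$, and so $\Pr(s=\tau)>0$. The uniform price $\tau$ thus earns $V^Q$, and (6) gives $\Pr(t_2=\tau)=g(\tau)>0$.

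On the event $s=t_2=\tau$, Lemma 1 says that MNO 1 almost surely attains $\bar v_1$. MNO 2 then sells nothing. Its atom at $\tau$ therefore earns at most $(\tau-c')\kappa\Pr(s>\tau)<V_2$, a contradiction. So $\tau=p^\star$.

*3) The deviation.* Let $j$ be the user in (C3). By step 2, we can choose $t<t'<t''$ in $\mathcal T$ with $t>c$ and $d_j(t)<\kappa$. Take $u<u'$ slightly below $t$ and $t'$, respectively, with $u>c$ and $d_j(u)<\kappa$. Let MNO 2 charge $u$ to user $j$ and $u'$ to everyone else. Its profit is always non-negative, and we bound it further in two cases.

- Suppose $u<s\le u'$. If $\lambda_2>0$, MNO 2 sells $\kappa$. If $\lambda_2=0$, then (5) applied to the other rivals shows that MNO 2 is user $j$'s strictly cheapest source. Either way, it earns at least $(u-c')d_j(u)$.
- Suppose $s>u'$. By (5), $\lambda_2\ge s-u'>0$. MNO 2 sells $\kappa$, of which at most $d_j(u+s-u')$ goes to user $j$. It earns at least $(u'-c')\kappa-(u'-u)d_j(u+s-u')$.

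Its expected profit is therefore at least
$$\begin{aligned}&(u-c')d_j(u)\Pr(s>u)+(u'-c')(\kappa-d_j(u))\Pr(s>u')\\&\qquad+(u'-u)\,\mathbb E\big[d_j(u)-d_j(u+(s-u')^+)\big].\end{aligned}$$
Let $u\uparrow t$ and $u'\uparrow t'$. Since $t,t'\in\mathcal T$, the limit is
$$V_2+(t'-t)\,\mathbb E\big[d_j(t)-d_j(t+(s-t')^+)\big].$$
The expectation is positive, because $\Phi(t'')>0$ and $d_j$ is strictly decreasing on $[c,p^\star]$. So the deviation is profitable for $u,u'$ close enough to $t,t'$. ∎

### F. Proof of Theorem 2

Fix $\bar k>D(c_1)$, and consider the caps $(\bar k,\mathbf q^\star_{-1})$. Since $\mathbf q^\star$ is a QCE, $p^\star$ attains (3) and $V^Q=(p^\star-c_1)q_1^\star>0$.

*1) MNO 1 gains at these caps.* We show that $V_1>V^Q$ in every equilibrium, where in case 2 the rivals use a common strategy.

Suppose first that $m_i<p^\star$ for some $i$. Then $R_i(m_i)>R_i(p^\star)$, since $p^\star$ is not a monopoly price. By (2), charging $m_i$ to user $i$ and $p^\star$ to the others earns more than $V^Q$.

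Otherwise (C1) holds. All demands are positive at $p^\star$, so $D$ is differentiable there, and the QCE satisfies $q_n^\star=(p^\star-c_n)|D'(p^\star)|$.

- In case 1, $\kappa=q_2^\star\ge D(p^\star)/2$, strictly so if $c_2<c_1$. This gives (C2). The smallest demand is at most $D(p^\star)/I$, and each of the listed alternatives makes it strictly less than $\kappa$. This gives (C3).
- In case 2, every rival has cap $\kappa=D(p^\star)/N$. Then (C2) holds by assumption, and $I>N$ gives (C3).

Theorem 1 applies in both cases.

*2) Nearby caps and small costs.* Suppose the theorem fails. Then there are $\eta_m\to0$ and SPEs with $b_m\le\eta_m$ that are $\eta_m$-close to $\mathbf q^\star$. In each, deviating to $\bar k$ is unprofitable for MNO 1. The pricing equilibrium that follows this deviation thus has
$$V_1\le V^Q+\eta_m(1+\bar k).$$
By Lemma 1, a subsequence converges to an equilibrium at $(\bar k,\mathbf q^\star_{-1})$ with $V_1\le V^Q$. In case 2, the rivals use a common strategy in the limit as well. This contradicts step 1. ∎

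### G. Proof of Theorem 3

Let $c$ be the common cost and $d$ the common demand. Put $P=(\pi-c)^+$, and let $\beta(z)$ maximize $qP(q+z)$ over $q\ge0$. On the bounded interval where it is positive, $P$ is smooth, strictly decreasing, and concave. We can therefore use two results of [2, Lemmas 1, 5, and 6].

- The best response $\beta$ is non-increasing, and $z+\beta(z)$ is non-decreasing.
- Suppose the caps satisfy $k\ge K>0$ and $k>\beta(K)>0$. The game restricted to uniform prices, with efficient rationing, has an equilibrium whose prices are at most $\bar s=\pi(K+\beta(K))$. In it, the firm with cap $k$ earns $(\bar s-c)\beta(K)$.

By the first-order conditions, an interior QCE has the form $(K,K)$ with $K\le\beta(K)$. For each cap $k>0$ of MNO 1, we give a pricing equilibrium at $(k,K)$ whose net profit for MNO 1 is at most its QCE profit. A zero cap earns zero. MNO 2's deviations are treated in the same way, and Lemma 1 supplies equilibria in all other subgames.

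*1) A bound for identical users.* Suppose an MNO's opponent has cap $k'$, a uniform list, and a positive shadow price. The opponent sells $k'$, and only to users with the highest marginal utility. Let $z$ be the MNO's own sales, so that $\sum_iy_i=z+k'$. Each unit it sells to user $i$ is priced at most $U'(y_i)$. Its profit is therefore at most
$$\sum_iy_i(U'(y_i)-c)-k'\max_i(U'(y_i)-c)\le zP(z+k').\tag{11}$$
Here we used Jensen's inequality for $yU'(y)$ and the bound $\min_iy_i\le(z+k')/I$. This step holds for any number of identical users.

*2) Caps $k\le\beta(K)$.* We have $\beta(k)\ge\beta(\beta(K))\ge K$, so each cap is at most the best response to the other. Let both MNOs post the uniform price $\zeta=\pi(k+K)$. Both sell out.

Consider any deviation. If the opponent's shadow price is zero, all of the deviator's sales are at prices at most $\zeta$, so it gains nothing. Otherwise (11) applies. Its right side increases in $z$ up to the deviator's cap, so again it gains nothing. This equilibrium gives the QCG payoffs at $(k,K)$, and it gives the QCE when $k=K$.

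*3) Caps $k>\beta(K)$.* Use the equilibrium of [2], together with its sharing rule, as Lemma 1 permits. MNO 1's net profit is at most $(\bar s-c-b)\beta(K)$, which is at most its QCE profit.

By (4), no uniform list is profitable even with favorable ties. For $I=1$ this completes the proof. For $I=2$, consider a list with $r_1<r_2$, and note that
$$K\le d(\bar s)=\tfrac12(K+\beta(K))\le\beta(K).$$
Also $\bar s\le\pi(\beta(0))$, so $(p-c)d(p)$ increases on $[c,\bar s]$.

*Deviations by MNO 2.* Let MNO 1's price be $s\le\bar s$. Suppose MNO 2 sells to user 2. Then user 1 buys only from MNO 2, and $y_2\le y_1<K$. MNO 1's cap is then slack, so $y_1\ge d(s)\ge K$, a contradiction.

Thus MNO 2 sells only at $r_1$, and we may assume $r_1>c$. Its sales are at most $\min\{K,D(r_1)\}$. If $r_1>s$ and it sells anything, then MNO 1 sells out and all effective prices are at least $r_1$. Its sales are then also at most $D(r_1)-k$. So the list does no better than the uniform list $r_1$ with favorable ties.

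*Deviations by MNO 1.* Let MNO 2's price be $t\le\bar s$. We may assume $r_2>c$.

Suppose $r_2\le\bar s$. MNO 1 earns at most $(r_2-c)k$ in total, and at most $(r_2-c)d(r_2)$ from each user. If $t<r_2$, it sells at most $d(r_2)-K\ge0$ to user 2, because any sale to her requires MNO 2's whole cap to go to her. So the list does no better than the uniform list $r_2$ with favorable ties.

Suppose $r_2>\bar s$. If MNO 1 sells at a price above $\bar s$, then $\lambda_2>0$, and (11) bounds its profit by $(\bar s-c)\beta(K)$. Otherwise only user 1 buys from it, and it earns at most $(\bar s-c)d(\bar s)\le(\bar s-c)\beta(K)$. No deviation is profitable. ∎

### H. Costly Caps in Example 1

Here $P(z)=(3-z/3)^+$. The QCE output is $K=3-b$, and $\beta(K)=3+b/2$. Step 2 of Appendix G handles caps $k\le\beta(K)$ for any number of identical users.

For larger caps, Jensen's inequality bounds the deviator's gross profit by $\max_{z\le k}zP(z)$. Let $b\ge12/7$. If $k\le9/2$, this bound is $kP(k)\le k(2-b/6)\le bk$. If $k>9/2$, it is $27/4<bk$. The deviator's net profit is thus at most zero in every pricing equilibrium. ∎
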